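# Verifying Non-convex Smoothness Conditions from Samples and Applicability to Deep Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether sampled values and gradients that pass the two-point tests for $\rho$-order Lipschitz continuity must come from a function satisfying this condition. Up to a constant factor, they do if $\rho<1$. If $\rho\ge1$, which includes $(L_0,L_1)$-smoothness, no test on a bounded number of points suffices in dimension two or more. One additional variable removes this obstruction for every $\rho$, with a dimension-free factor, unless the function must be convex. As an application, the objective of a one-dimensional linear network of depth $N\ge3$ extends from its nearly balanced weights to a function satisfying the condition exactly when $\rho\ge(N-2)/(N-1)$.

## 1 Introduction

A smoothness assumption is usually supported in one of two ways. The first is to prove it on the whole domain. In deep learning, the assumption of interest is often the following one, which goes back to [1] for $\rho=1$ and to [2, 3] for other exponents. Throughout, $|\cdot|$ is the Euclidean or operator norm.

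**Definition 1** (Smoothness Class). Let $\ell(s)=C_0+C_1s^\rho$ with $C_0,C_1>0$ and $\rho\geq0$. The class $\mathcal F_p(\ell)$ consists of the continuously differentiable $F:\mathbb R^p\to\mathbb R$ for which
$$|\nabla F(z)-\nabla F(x)|\le |z-x|\int_0^1\ell\big(|\nabla F(x+t(z-x))|\big)\,dt\qquad\forall x,z.\tag{1}$$

Patel and Varner [4] call (1) $\rho$-integrated Lipschitz continuity of the gradient, and prove it equivalent to a local version, $\rho$-order Lipschitz continuity. They also show that it fails for every $\rho$ when a deep linear network is trained for binary classification. They therefore advise verifying the condition before relying on it.

The second way is to test the condition at the points that a method visits, as in the experiments of [1]. Such a test justifies a convergence theorem if some member of the class would have produced the same observations.

**Definition 2** (Interpolation). A sample in $\mathbb R^p$ is a finite set $S=\{(x_i,f_i,g_i)\}\subset\mathbb R^p\times\mathbb R\times\mathbb R^p$ with distinct $x_i$. A function $F$ interpolates $S$ if $F(x_i)=f_i$ and $\nabla F(x_i)=g_i$ for all $i$. We regard $S$ as a sample in any larger space by appending zeros to $x_i$ and $g_i$.

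For $\rho=0$, this form of Whitney's extension problem [5] is settled: a sample can be interpolated whenever each of its pairs can [6, 7]. The same is true for convex functions [8], and the infimum of the interpolant can be controlled [9]. Exact or approximate interpolation conditions are now known for several other classes [10, 11]. For $\rho>0$, necessary two-point inequalities are available [12, 13], and inequalities of this kind have been used for performance estimation [14]. To our knowledge, their sufficiency has not been established.

We show that the answer changes at $\rho=1$, as summarized in Table 1.

**Table 1.** The factor by which $\ell$ must be enlarged to pass from interpolating every pair of a sample in $\mathbb R^p$, $p\ge2$, to interpolating the whole sample. No factor depends on the size of the sample. The last two columns are proved here.

| Functions | Domain of the interpolant | $\rho=0$ | $0<\rho<1$ | $\rho\ge1$ |
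|---|---|---|---|---|
| General | $\mathbb R^{p+1}$ | $1$ | at most $K(\rho)$ | at most $K(\rho)$ |
| General | $\mathbb R^{p}$ | $1$ | at most $K(\rho,p)$ | $\infty$ |
| Convex | $\mathbb R^p$ or any larger space | $1$ | between $\frac1{4(1-\rho)}$ and $\frac1{1-\rho}$ | $\infty$ |

In what follows, we state the two-point tests (§2), compare them with interpolation (§3), treat convex functions (§4), and return to the network of [4] (§5). For the network with three hidden layers, the failure found in [4] turns out to be removable. On a region containing any given gradient flow trajectory, the objective coincides with a non-negative function whose gradient is $2/3$-order Lipschitz continuous.

## 2 Smoothness Conditions for Samples

From now on $\rho>0$. The definitions in this section also apply to any continuous, non-decreasing, positive $\ell$.

Condition (1) holds if and only if $\nabla F$ is locally Lipschitz continuous and $|\nabla^2F|\le\ell(|\nabla F|)$ almost everywhere. One direction follows by differentiation. For the other, the Hessian bound makes $\sup\ell(|\nabla F|)$ a Lipschitz constant for $\nabla F$ on each ball, and Riemann sums give (1), as in [4].

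Let
$$R(s)=\int_0^s\frac{du}{\ell(u)},\qquad \Gamma=R^{-1},\qquad W(r)=\int_0^r\Gamma(u)\,du,$$
with $\Gamma=0$ on $(-\infty,0]$ and $\Gamma=\infty$ on $[R(\infty),\infty)$. Then $\Gamma'=\ell(\Gamma)$ on $(0,R(\infty))$, and $W(R(s))=\int_0^s u\,du/\ell(u)$. By the chain rule,
$$R(|\nabla F|)\text{ is }K\text{-Lipschitz continuous for every }F\in\mathcal F_p(K\ell).\tag{2}$$
For a sample, write
$$T_i(x)=f_i+\langle g_i,x-x_i\rangle,\qquad a_i=R(|g_i|),\qquad w_i(r)=\int_0^r\big(\Gamma(a_i+u)-|g_i|\big)\,du.$$

**Definition 3** (Consistent). A sample is $\ell$-consistent if, for all $i,j$ and $d=|x_i-x_j|$,
$$|g_j-g_i|\le\Gamma(a_i+d)-|g_i|\qquad\text{and}\qquad|f_j-T_i(x_j)|\le w_i(d).\tag{3}$$

These are the inequalities of [13, Lemmas 4.3 and 4.5], with the second made two-sided. By (1), (2) and integration, a sample is consistent whenever each of its pairs is interpolated by a member of $\mathcal F_p(\ell)$. Note that (3) implies $|a_i-a_j|\le|x_i-x_j|$.

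Convergence theorems also need a lower bound on the objective. Let $F\in\mathcal F_p(\ell)$, and follow the unit-speed curve of steepest descent from $x$. By (2), the gradient norm after length $u$ is at least $\Gamma(R(|\nabla F(x)|)-u)$. Hence,
$$\inf F\le F(x)-W\big(R(|\nabla F(x)|)\big).\tag{4}$$

**Definition 4** (Floor). The floor of a sample is $h(S)=\min_i\,[f_i-W(a_i)]$.

By (4), no interpolant in $\mathcal F_p(\ell)$ has an infimum above $h(S)$.

Finally, all of these notions are preserved by the scalings $F\mapsto\alpha F(\beta\,\cdot)$, $\ell\mapsto\alpha\beta^2\ell(\cdot/(\alpha\beta))$. We may therefore assume $C_0=C_1=1$ in §§3 and 4.

## 3 Ordering

Allowing $\ell$ to change by a factor independent of the sample, the results of this section read
$$\text{Interpolable in }\mathbb R^p\ \subset\ \text{Consistent}\ =\ \text{Interpolable in }\mathbb R^{p+1}.$$
We prove the equality in (I). The inclusion is an equality for $\rho<1$ by (II), and is strict for $\rho\ge1$ and $p\ge2$ by (III).

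**(I)** We have seen that consistency is necessary. Its sufficiency takes the following form.

**Proposition 1.** *For every $\rho>0$, there is a $K$, depending only on $\rho$, such that every $\ell$-consistent sample $S$ in $\mathbb R^p$ is interpolated by some $F\in\mathcal F_{p+1}(K\ell)$ with $F\ge h(S)$.*

The difficulty is that an upper bound on the Hessian is not enough: the gradient must also be large wherever the Hessian is. We will build a non-smooth interpolant, use the new variable to make it steep, and then smooth it without losing steepness.

First, replace $\ell(s)$ by $2\ell(\min\{s,M\})$ with $M\ge\max_i|g_i|$. This does not lower the floor, and it preserves consistency if $M$ is large. Indeed, let $y(r)=\Gamma(a_i+r)$ for the original $\ell$. Its new counterpart is at least $\min\{y(2r),M\}$. If $y(d)<\infty$, then (3) persists once $M\ge y(d)$. If $y(d)=\infty$, then both new bounds in (3) diverge with $M$.

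Thus, for the rest of (I), $\Gamma$ is finite, $\ell(2s)\le2^\rho\ell(s)$, and $2=\ell(0)\le\ell(1)\le4$. We also shift the values so that $h(S)=0$. The letters $c$ and $C$ denote positive constants that depend only on $\rho$ and may change from line to line.

Write $d_i=|x-x_i|$, and define
$$U(x)=\min_i\,[T_i(x)+2w_i(3d_i)].$$

**Lemma 2.** *If $i$ attains the minimum at $x$, then, for every $k$,*
$$d_i\le4d_k,\qquad a_i+3d_i\le a_k+17d_k,\qquad W(a_i+3d_i)\le3U(x).$$
*In particular, $U(x_k)=f_k$. If $U$ is differentiable at $x$, then also*
$$|\nabla U(x)|\le6\Gamma(a_i+3d_i),\qquad|\nabla U(x)-g_k|\le77d_k\,\ell\big(\Gamma(a_k+17d_k)\big).\tag{5}$$

*Proof.* Suppose $d_i>4d_k$. By (3) and the convexity of $w_i$,
$$|T_i(x)-T_k(x)|\le w_i(2d_i)+w_i'(2d_i)d_i\le w_i(3d_i).$$
The minimality of $i$ then gives $w_i(3d_i)\le2w_k(3d_k)$. However, $a_k\le a_i+d_i+d_k$, so $w_i''(u+d_i+d_k)\ge w_k''(u)$ for $u\ge0$. Hence,
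$$w_i(3d_i)\ge w_k(2d_i-d_k)>w_k(6d_k)\ge2w_k(3d_k),$$
which is a contradiction. This proves the first inequality. The second follows because $a_i\le a_k+5d_k$.

Next, $W(a_i)\ge|g_i|^2/(2\ell(|g_i|))$ and $w_i(3d_i)\ge9\ell(|g_i|)d_i^2/2$. Therefore $E=W(a_i)+w_i(3d_i)$ is at least $3|g_i|d_i$. Since $f_i\ge W(a_i)$,
$$U(x)\ge E-|g_i|d_i\ge\tfrac23E,\qquad W(a_i+3d_i)=E+3|g_i|d_i\le2E.$$
This proves the third inequality.

At a point of differentiability, $\nabla U$ equals the gradient of the $i$th term, so $|\nabla U-g_i|=6w_i'(3d_i)$. This gives the first bound in (5). The second follows from $|g_i-g_k|\le w_k'(5d_k)$ and $w_j'(r)\le r\ell(\Gamma(a_j+r))$. ∎

We now add the variable $t$, writing $X=(x,t)$ and $X_k=(x_k,0)$.

**Lemma 3.** *There are locally Lipschitz continuous functions $\varphi\ge0$ and $G\ge1$ on $\mathbb R^{p+1}$ such that, with $\sigma=G/\ell(G)$:*

1. *$|\nabla G|\le C\ell(G)$ and $|\nabla\varphi|\le CG$ almost everywhere;*
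2. *$G(X_k)=1+|g_k|$, and $|\varphi(X)-T_k(x)|\le C\ell(G(X_k))|X-X_k|^2$ on $B(X_k,c\sigma(X_k))$;*
3. *if $G(X)\ge8$, then some unit vector $e$ satisfies $\partial_e\varphi\ge cG(X)$ almost everywhere on $B(X,c\sigma(X))$.*

Property 1 and $\ell(2s)\le2^\rho\ell(s)$ imply that $G$ stays within a factor of two of $G(X)$ on $B(X,c\sigma(X))$. Hence $\ell(G)$ and $\sigma$ also change by bounded factors on this ball.

*Proof.* Using the inverse of $W$ on $[0,\infty)$, define three functions of $x$:
$$\psi=W^{-1}(3U),\qquad a=\min\Big\{\psi,\ \min_k(a_k+17d_k)\Big\},\qquad b=W^{-1}\big(3U+\tfrac12W(a)\big).$$
By Lemma 2, $a_i+3d_i\le a\le\psi\le b$ for a minimizing $i$. Hence $a(x_k)=a_k$ and $|\nabla U|\le6\Gamma(a)$. Differentiating where $U>0$ shows that $\psi$ and $a$ are $18$-Lipschitz and that $b$ is $27$-Lipschitz. These bounds are global because all three functions are continuous and vanish where $U=0$.

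Define
$$\varphi_0(x,t)=\begin{cases}U+\frac16\operatorname{sign}(t)\,[W(a+|t|)-W(a)]&t\ge a-b,\\[2pt] \frac16W(2b-a+t)&t\le a-b,\end{cases}$$
and
$$G_0(x,t)=1+\Gamma\big(\min\{a+|t|,\ 2b-a+t\}\big).$$
Both formulas for $\varphi_0$ equal $W(b)/6$ at $t=a-b$. Differentiation gives
$$\partial_t\varphi_0=\tfrac16(G_0-1),\qquad|\nabla\varphi_0|\le CG_0,\qquad|\nabla G_0|\le C\ell(G_0).$$
As $\varphi_0$ is non-decreasing in $t$ and vanishes for very negative $t$, it is non-negative.

To remove the slope in $t$ near the sample, let $\epsilon>0$ be small and set
$$q(x)=\max_k\,(\epsilon\sigma(X_k)-d_k)_+,\qquad\tilde t=\operatorname{sign}(t)\,(|t|-q(x))_+.$$
Let $\varphi(x,t)=\varphi_0(x,\tilde t)$ and $G(x,t)=G_0(x,\tilde t)$. The map $(x,t)\mapsto(x,\tilde t)$ is $2$-Lipschitz, so Property 1 holds with constants independent of $\epsilon$.

On the open set $O=\{|t|<q(x)\}$, which contains $B(X_k,\epsilon\sigma(X_k)/2)$, we have $\varphi=U$. Moreover, $G(X_k)=1+|g_k|$, and (5) gives
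$$|\nabla U-g_k|\le C\ell(G(X_k))\,d_k\qquad\text{for }d_k\le c\sigma(X_k),\tag{6}$$
again with constants independent of $\epsilon$. Integrating (6) proves Property 2.

For Property 3, let $G(X)\ge8$ and $B=B(X,\epsilon\sigma(X))$. Almost everywhere on $B\setminus O$,
$$\partial_t\varphi=(G-1)/6\ge G(X)/16.$$
If $B$ misses $O$, take $e$ along the $t$-axis.

Otherwise, $B$ meets some $B(X_k,\epsilon\sigma(X_k))$. Then $G(X_k)$ and $G(X)$ are within a factor of four. It follows that $|g_k|\ge G(X_k)/2\ge G(X)/8$ and $B\subset B(X_k,C\epsilon\sigma(X_k))$. Fix $\epsilon$ so small that (6) gives $|\nabla U-g_k|\le|g_k|/2$ on $B$, and let $v=(g_k/|g_k|,\beta)$. Then
$$\partial_v\varphi\ge G(X)/16\ \text{ on }B\cap O,\qquad\partial_v\varphi\ge(\beta/16-C)G(X)\ \text{ on }B\setminus O.$$
Choose $\beta$ to be a large constant and $e=v/|v|$. ∎

For smoothing, we use the Lasry–Lions regularization [15] in Bernard's symmetric form [16]. Let
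$$u^\tau(X)=\sup_Y\Big[u(Y)-\frac{|X-Y|^2}{2\tau}\Big],\qquad u_\tau=-(-u)^\tau,\qquad\mathcal R_\tau u=((u^\tau)_{2\tau})^\tau.$$
On $\Lambda$-Lipschitz functions, it has the following properties in every dimension.

- **(R1)** $\mathcal R_\tau u$ is $\Lambda$-Lipschitz. It is semiconvex and semiconcave with constant $1/\tau$, so its gradient is $1/\tau$-Lipschitz [15, 16].
- **(R2)** $\mathcal R_\tau$ commutes with translations and with adding constants. If $u\le v$ on $B(X,4\Lambda\tau)$, then $\mathcal R_\tau u(X)\le\mathcal R_\tau v(X)$, because the three extrema are attained within distances $\Lambda\tau$, $2\Lambda\tau$ and $\Lambda\tau$. In particular, $|\mathcal R_\tau u-u|\le4\Lambda^2\tau$.
- **(R3)** If $T$ is affine and $|u-T|\le|\cdot-X|^2/(4\tau)$ everywhere, then $\mathcal R_\tau u$ agrees with $T$ to first order at $X$. This holds because $\mathcal R_\tau$ preserves order and fixes both quadratics $T\pm|\cdot-X|^2/(4\tau)$.

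*Proof of Proposition 1.* For integers $n\ge0$, let $L_n=\ell(2^n)$, $r_n=2^n/L_n$ and $\Omega_n=\{2^{n-1}\le G\le2^{n+1}\}$. For $X\in\Omega_n$, the function $\varphi$ is $C2^n$-Lipschitz on $B(X,cr_n)$. Extend it from this ball with the same Lipschitz constant, and apply $\mathcal R_{\eta/L_n}$, where $\eta>0$ is small and will be fixed last.

The radius in (R2) is $C\eta r_n$, so the result near $X$ does not depend on the extension or on the ball. We obtain a function $F_n\ge0$ on a neighborhood of $\Omega_n$ with
$$|F_n-\varphi|\le C\eta2^nr_n,\qquad|\nabla F_n|\le C2^n,\qquad|\nabla^2F_n|\le L_n/\eta.\tag{7}$$

If $X_k\in\Omega_n$, then Property 2 and the Lipschitz bound put the extension within $CL_n|\cdot-X_k|^2$ of $T_k$ everywhere. By (R3), $F_n$ interpolates the $k$th observation.

If $X\in\Omega_n$ and $G(X)\ge8$, apply (R2) to the inequality $\varphi(\cdot+se)\ge\varphi+scG(X)$ from Property 3, and let $s\downarrow0$. This gives $\partial_eF_n(X)\ge cG(X)$, where $e$ does not depend on $n$.

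To join these functions, truncate $3\cdot2^{-n}G-4$ to $[0,1]$. The result is $C/r_n$-Lipschitz. Apply $\mathcal R_{cr_n^2}$ with $c$ small, and call the outcome $\chi_n$. By (R1), (R2) and Property 1, $\chi_n$ is zero near $\{G\le2^n\}$, is one near $\{G\ge2^{n+1}\}$, and satisfies
$$0\le\chi_n\le1,\qquad|\nabla\chi_n|\le C/r_n,\qquad|\nabla^2\chi_n|\le C/r_n^2.$$
Define
$$F=F_n+\chi_n(F_{n+1}-F_n)\qquad\text{on }\{2^n\le G\le2^{n+1}\}.$$
Consecutive formulas agree near their common boundary. The function $F$ is non-negative and interpolates $S$. By (7), $|\nabla^2F|\le C\ell(G)/\eta$, and $\partial_eF\ge(c-C\eta)G$ wherever $G\ge8$.

Fix $\eta$ so that $c-C\eta\ge c/2$. Then $\ell(G)\le C\ell(|\nabla F|)$ where $G\ge8$, while $\ell(G)\le C\ell(0)$ elsewhere. Hence $F\in\mathcal F_{p+1}(K\ell)$. ∎

**Remark 1.** Consider a first-order method that is unaffected by appending a zero coordinate, and run it on an arbitrary objective. If its observations $S$ are $\ell$-consistent, then the run is also a run on $F$. Every dimension-free guarantee for $\mathcal F(K\ell)$ therefore applies to it, with $h(S)$ as the lower bound on the objective.

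**Remark 2.** If $p\ge2|S|$, no new variable is needed. The vectors $x_i-x_1$ and $g_i$ span a proper subspace, and any orthogonal direction can serve as $t$.

**(II)** For $\rho<1$, the additional variable can be removed for samples of any size.

**Proposition 4.** *Let $0<\rho<1$. There is a $K=K(\rho,p)$ such that every $\ell$-consistent sample $S$ in $\mathbb R^p$ is interpolated by some $F\in\mathcal F_p(K\ell)$ with $F\ge h(S)$.*

*Proof.* Here $\ell(s)=1+s^\rho$, $h(S)=0$, and constants may depend on $\rho$ and $p$. Take $F$ from Proposition 1, and set
$$u(x)=F(x,0),\qquad G(x)=1+|\nabla F(x,0)|,\qquad\sigma=G^{1-\rho}.$$
Then $|\nabla u|\le G$ and $|\nabla G|+|\nabla^2u|\le CG^\rho$. By (4) for $K\ell$, we also have $u\ge cG\sigma$ where $G\ge2$. The required Hessian bound can fail only on
$$Z=\{G\ge16,\ |\nabla u|\le G/8\}.$$

Choose $c_0$ so that, for each $z\in Z$, we have $G(z)/2\le G\le2G(z)$ and $|\nabla u|\le G/2$ on $B(z,5c_0\sigma(z))$. These balls contain no sample point, since $|\nabla u|=G-1$ at the sample points.

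Take a maximal disjoint family of balls $B(z_\nu,c_0\sigma(z_\nu)/4)$ with $z_\nu\in Z$. Then the balls $B_\nu=B(z_\nu,c_0\sigma(z_\nu))$ cover $Z$. Intersecting dilates $5B_\nu$ have radii within a factor of four, so a comparison of volumes bounds the number of neighbors of each. We can thus color the balls with a bounded number of colors so that dilates $5B_\nu$ of the same color are disjoint.

On $5B_\nu$, measure lengths in units of $\sigma(z_\nu)$ and values in units of $G(z_\nu)\sigma(z_\nu)$. In these local units, $u\ge c$ and the first two derivatives of $u$ are bounded. Neighboring balls have comparable units. We modify $u$ in three steps, keeping its name.

*Step 1: bounded third derivatives.* One color at a time, replace $u$ on each $5B_\nu$ by $u+\chi(u*\mu-u)$. Here $\chi$ is a smooth cutoff supported in $5B_\nu$ and equal to one on $4B_\nu$, and $\mu$ is a mollifier of small fixed width in local units. The change in $C^1$ norm is at most proportional to this width, and second derivatives remain bounded. Third derivatives become bounded on $4B_\nu$ and remain bounded wherever they already were.

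*Step 2: non-degenerate critical points.* Write $s_{\min}$ for the least singular value. For every $\epsilon>0$, there is a $\delta>0$ with the following property: every $u$ with the given derivative bounds on $4B_\nu$ admits a vector $|y|\le\epsilon$ such that
$$|\nabla u+y|+s_{\min}(\nabla^2u)\ge\delta\quad\text{on }3B_\nu.$$
For a single $C^2$ function, Sard's theorem applied to $\nabla u$ provides $y$ and some $\delta>0$. The conclusion is stable under small $C^1$ changes of $\nabla u$. By the Arzelà–Ascoli theorem, the gradients in question are precompact in $C^1$ on the closure of $3.5B_\nu$, so $\delta$ can be chosen uniformly.

One color at a time, add $\chi\langle y,x-z_\nu\rangle$ to $u$, where $\chi$ is now supported in $4B_\nu$ and equal to one on $3B_\nu$. As in Donaldson's coloring argument [17], choose each color's $\epsilon$ much smaller than the $\delta$ of all earlier colors. The earlier bounds then lose at most half their size, and
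$$|\nabla u|+s_{\min}(\nabla^2u)\ge c\quad\text{on every }3B_\nu.\tag{8}$$
We make the changes in Steps 1 and 2 small enough that $u\ge0$ and, in the original units, $\nabla u$ moves by at most $G/16$.

*Step 3: flattening the critical points.* Let $z$ be a critical point in some $2B_\nu$. By (8) and the bound on third derivatives, $|\nabla u(x)|$ is comparable to $|x-z|$ on a ball of fixed radius, in local units. Hence, for small $c_1$, the balls $B(z,s_z)$ with $s_z=c_1\sigma(z)$ are disjoint, and each lies in the corresponding $3B_\nu$.

Suppose that $G(x)\ge16$ and $|\nabla u(x)|\le\delta G(x)$, with $\delta<1/16$ small. Then $x\in Z$. By (8) and the inverse function theorem, one of these critical points lies within $C\delta\sigma(x)$ of $x$. Thus, for a small fixed $\delta$, every point outside the balls $B(z,s_z)$ has $G<16$ or $|\nabla u|>\delta G$. The required bound holds at all such points.

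Since $\rho<1$, there is an odd $k\ge3$ with $2k-2\ge\rho(2k-1)$. Choose a smooth $\theta:[0,1]\to[0,1]$ with $\theta'>0$ on $(0,1]$, with $\theta(r)=r^k$ near $0$, and with $\theta(r)=r$ near $1$. On $B(z,s_z)$, replace $u$ by
$$\tilde u(x)=u\Big(z+\frac{\theta(r)}{r}(x-z)\Big),\qquad r=\frac{|x-z|}{s_z}.$$
The inner map has singular values comparable to $r^{k-1}$ and second derivative at most $Cr^{k-2}/s_z$. At the image point, $|\nabla u|$ is comparable to $G(z)r^k$. Therefore,
$$|\nabla\tilde u|\ge cG(z)r^{2k-1},\qquad|\nabla^2\tilde u|\le CG(z)^\rho r^{2k-2}\le C|\nabla\tilde u|^\rho.$$
The final function is non-negative, belongs to $\mathcal F_p(K\ell)$, and has not been changed near the sample. ∎

**(III)** For $\rho\ge1$, Proposition 4 fails, even if the test is strengthened to any fixed number of points.

**Proposition 5.** *Let $\rho\ge1$, $p\ge2$, $m\ge2$ and $K\ge1$. There is a sample in $\mathbb R^p$ such that any $m$ of its observations are interpolated by a member of $\mathcal F_p(\ell)$, but no member of $\mathcal F_p(K\ell)$ interpolates all of them.*

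*Proof.* Any $m$ points of the unit sphere miss an open cap whose radius depends only on $m$. Rotate this cap to the north pole, and let $\pi$ be the inverse of stereographic projection from that pole. The map $J(s,y)=(1+s)\pi(y)$ embeds $(-1,\infty)\times\mathbb R^{p-1}$ in $\mathbb R^p$. After reflecting one coordinate of $y$ if necessary, it preserves orientation. Choose a closed solid ellipsoid in $\{s>-1\}$ whose interior contains the preimage of the sphere minus the cap.

The disc theorem [18] states that any two smooth, orientation-preserving embeddings of a closed $p$-ball in $\mathbb R^p$ differ by a diffeomorphism that is the identity outside a compact set. Hence $J$ agrees on the ellipsoid with such a diffeomorphism. Let $v$ be the first coordinate of its inverse. Then $v(x)=|x|-1$ near the $m$ points, and there is a $Q=Q(m,p)$ with
$$|\nabla v|\ge1/Q,\qquad|\nabla^2v|\le Q\qquad\text{on }\mathbb R^p.$$

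For $M>0$, let $r=Q^{1+\rho}M^{1-\rho}$, and consider a sample $\{(r\omega_i,0,M\omega_i)\}$ with unit vectors $\omega_i$. Any $m$ of its observations are interpolated by a function $Mr\,v(x/r)$. This function has gradient norm at least $M/Q$ and Hessian norm at most $MQ/r=(M/Q)^\rho$. It therefore belongs to $\mathcal F_p(\ell)$.

Now suppose that $F\in\mathcal F_p(K\ell)$ interpolates the whole sample. By (3) for $K\ell$, there is a $\delta=\delta(M,K,\rho)>0$ such that $|\nabla F-M\omega_i|\le M/4$ within distance $\delta$ of $r\omega_i$. Choose the $\omega_i$ to be $\min\{\delta/r,1/2\}$-dense in the unit sphere. Then $\langle\nabla F(x),x\rangle>0$ whenever $|x|=r$.

The minimum of $F$ on $\{|x|\le r\}$ is thus attained at an interior critical point. By (2), $R(M)\le2Kr$, that is,
$$K\ge\frac{R(M)M^{\rho-1}}{2Q^{1+\rho}}.$$
For $\rho\ge1$, the right side diverges with $M$. A large $M$ gives a contradiction. ∎

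## 4 Interpolation and Convexity

For convex functions, we can identify the factor up to a multiple of four. Let $\rho<1$ and $\kappa=1/(1-\rho)$. Since $(u/s)^\rho\ell(s)\le\ell(u)\le\ell(s)$ for $0\le u\le s$,
$$s\le\ell(s)R(s)\le\kappa s.\tag{9}$$

Define $H(v)=W(\kappa|v|)/\kappa$. With $s=|\nabla H(v)|$, the eigenvalues of $\nabla^2H(v)$ are $\kappa\ell(s)$ and $\kappa s/R(s)$. By (9), they lie in $[\ell(s),\kappa\ell(s)]$. Thus $H$ is strongly convex, and $V=(\nabla H)^{-1}$ has derivative of norm at most $1/\ell(|g|)$ at $g$. In particular, $V\circ\nabla F$ is $1$-Lipschitz for every $F\in\mathcal F_p(\ell)$.

We need an anisotropic descent inequality of the type studied in [19, 20], for which we give a direct proof.

**Lemma 6.** *Let $F\in\mathcal F_p(\ell)$, $x\in\mathbb R^p$ and $y=x-V(\nabla F(x))$. Then $\Psi(z)=F(z)-H(z-y)$ is maximized at $x$.*

*Proof.* The map $P(z)=y+V(\nabla F(z))$ is $1$-Lipschitz and fixes $x$. Also,
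$$\nabla\Psi(z)=\nabla H(P(z)-y)-\nabla H(z-y),$$
so $\langle\nabla\Psi(z),P(z)-z\rangle>0$ unless $P(z)=z$. Every closed ball centered at $x$ is mapped into itself by $P$. Hence, a maximizer of $\Psi$ over such a ball is a fixed point of $P$. The fixed points of a $1$-Lipschitz map of Euclidean space form a convex set. As $\nabla\Psi$ vanishes on this set, the maximum equals $\Psi(x)$. ∎

**Proposition 7.** *Let $0<\rho<1$. If each pair in a sample is interpolated by a convex member of $\mathcal F_p(\ell)$, then the sample is interpolated by a convex member of $\mathcal F_p(\ell/(1-\rho))$.*

*Proof.* Let $v_i=V(g_i)$, $y_i=x_i-v_i$ and $\alpha_i=f_i-H(v_i)$. Apply convexity and Lemma 6 to an interpolant of the pair $i,j$. This gives $T_i(z)\le\alpha_j+H(z-y_j)$ for all $z$. At $z=y_j+v_i$,
$$\alpha_i+\langle g_i,y_j-y_i\rangle\le\alpha_j.\tag{10}$$

Following the duality constructions of [8, 20], let
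$$\Pi(y)=\max_i\,[\alpha_i+\langle g_i,y-y_i\rangle],\qquad F(x)=\min_y\,[\Pi(y)+H(x-y)].$$
The function $F$ is convex. If $y$ is the minimizer for $x$, then $\Pi(y)+H(\cdot-y)$ touches $F$ from above at $x$. Hence $F$ is differentiable, with $\nabla F(x)=\nabla H(x-y)$.

Since $x-y=V(\nabla F(x))$ is locally bounded in $x$, these upper bounds make $F$ locally semiconcave. Its gradient is therefore locally Lipschitz continuous, and, almost everywhere,
$$0\preceq\nabla^2F(x)\preceq\nabla^2H(x-y)\preceq\kappa\ell(|\nabla F(x)|)I.$$

By (10), $\Pi(y_i)=\alpha_i$ and $\nabla H(v_i)=g_i\in\partial\Pi(y_i)$. Thus $y_i$ is the minimizer for $x_i$, which gives $F(x_i)=f_i$ and $\nabla F(x_i)=g_i$. ∎

In contrast with Proposition 1, additional variables cannot prevent the factor from diverging at $\rho=1$.

**Proposition 8.** *Let $K>0$. Suppose either that $\rho\ge1$ and $m\ge2$, or that $0<\rho<1$, $m=2$ and $K<1/(4(1-\rho))$. There is a sample of $m+1$ observations in $\mathbb R^m$ such that any $m$ are interpolated by a convex member of $\mathcal F_m(\ell)$, but no convex member of $\mathcal F_p(K\ell)$, for any $p\ge m$, interpolates all of them.*

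*Proof.* Let $\omega_0,\ldots,\omega_m$ be the unit vertices of a regular simplex, so that $\langle\omega_i,\omega_j\rangle=-1/m$ for $i\ne j$. Take the sample $\{(r\omega_i,0,M\omega_i)\}$ with $r=m^\rho M^{1-\rho}$.

Let $\Delta$ be the convex hull of any $m$ vertices, and let
$$v(x)=\max_{y\in\Delta}\big[\langle y,x\rangle-\tfrac12|y|^2\big]-\tfrac12.$$
The gradient of this convex function is the projection onto $\Delta$, which is $1$-Lipschitz and has norm at least $1/m$. Since $M/r=(M/m)^\rho$, the function $Mr\,v(x/r)$ belongs to $\mathcal F_m(\ell)$. It interpolates the chosen observations.

Suppose that a convex $F\in\mathcal F_p(K\ell)$ interpolates the whole sample. Then
$$F(x)\ge M\big(\max_i\langle\omega_i,x\rangle-r\big)\ge-Mr.$$
By (4), there are points $z$ with $F(z)\le0$ and $|\nabla F(z)|$ arbitrarily small. For such a point, choose $i$ with $\langle\omega_i,z\rangle\ge0$. Then $F(z+2r\omega_i)\ge Mr$, so the gradient norm reaches $M/2$ within distance $2r$ of $z$. By (2),
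$$K\ge\frac{R(M/2)M^{\rho-1}}{2m^\rho}.$$
As $M\to\infty$, the right side diverges if $\rho\ge1$. It tends to $1/(4(1-\rho))$ if $\rho<1$ and $m=2$. In both cases, a large $M$ gives a contradiction. ∎

**Remark 3.** Taking $\rho=1$ and $m=2$ shows that convex $(L_0,L_1)$-smooth functions have no pairwise interpolation conditions in dimension two or more, even up to a constant factor in $L_0$ and $L_1$.

## 5 Applicability to Deep Linear Neural Networks

In this section, subscripts denote coordinates. For $N\ge3$, consider the objective of a one-dimensional linear classifier without biases,
$$f(x)=\log\big(1+e^{-P(x)}\big),\qquad P(x)=x_1\cdots x_N.$$
For $N=4$, Patel and Varner [4] use the points $(n^{-1},1,1,n\log n)$ to show that $\nabla f$ is not $\rho$-order Lipschitz continuous for any $\rho$. These points eventually leave each of the regions
$$D_B=\big\{x:\max_i|x_i|\le B(1+\min_i|x_i|)\big\},\qquad B\ge1.$$

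Gradient flow conserves the differences $x_i^2-x_j^2$ [21], so each of its trajectories stays in some $D_B$. Balancedness has previously been used to obtain pointwise Hessian bounds [22]. Our interpolation results turn it into a condition that holds on the whole space.

**Proposition 9.** *Let $N\ge3$ and $B\ge1$. There is a function $F:\mathbb R^N\to[0,\infty)$ with a $\rho$-order Lipschitz continuous gradient such that $F=f$ and $\nabla F=\nabla f$ on $D_B$ if and only if $\rho\ge(N-2)/(N-1)$.*

*Proof of necessity.* We may assume $\rho<1$. By (2), $F(x)=O(|x|^{1+1/(1-\rho)})$ as $|x|\to\infty$. For $t>0$, the point $(-t,t,\ldots,t)$ lies in $D_B$, and $f\ge t^N$ there. Hence $N\le1+1/(1-\rho)$. ∎

*Proof of sufficiency.* The condition weakens as $\rho$ increases, so let $\rho=(N-2)/(N-1)$. Constants may depend on $N$ and $B$. For $x\in D_B$ and $z\in\mathbb R^N$, write $g=|\nabla f(x)|$ and $d=|z-x|$. We claim that
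$$|\nabla f(z)-\nabla f(x)|\le C\big[(1+g^\rho)d+d^{N-1}\big].\tag{11}$$

Let $t=\max_i|x_i|$. If $d\ge t/(4B)$, then $|x|,|z|\le Cd$, and (11) follows from $|\nabla f(y)|\le C|y|^{N-1}$. If $d<t/(4B)$ and $t\le2B$, it follows from local Lipschitz continuity.

In the remaining case, all coordinates on the segment from $x$ to $z$ have magnitude in $[t/(4B),2t]$. So $P$ has constant sign and $|P|\ge ct^N$ on the segment. Now,
$$\nabla^2f=\frac{e^P}{(1+e^P)^2}\nabla P\,\nabla P^\intercal-\frac{\nabla^2P}{1+e^P}.$$
The first term has norm at most $Ct^{2N-2}e^{-ct^N}\le C$. If $P>0$, the second is bounded in the same way. If $P<0$, then $g\ge ct^{N-1}$, and the second term has norm at most $Ct^{N-2}\le Cg^\rho$. This proves (11).

Let $\ell(s)=L(1+s^\rho)$. The function $y(d)=\Gamma(R(g)+d)-g$ satisfies $y'\ge L(1+g^\rho)$ and $y'\ge Ly^\rho$. Therefore,
$$y(d)\ge\max\Big\{L(1+g^\rho)d,\ \Big(\frac{Ld}{N-1}\Big)^{N-1}\Big\}.$$
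For large $L$, (11) and its integral along the segment show that every sample of $f$ taken from $D_B$ is $\ell$-consistent.

To bound the floor when $g>0$, integrate (11) along $-\nabla f(x)$ for the distance $d=cg/(1+g^\rho)$. Since $d^{N-1}\le c^{N-1}g$, a small $c$ gives $0\le f(z)\le f(x)-gd/2$. On the other hand, $W(R(g))\le g^2/\ell(g)$ because $s/\ell(s)$ is increasing. Thus, for large $L$, every such sample has a non-negative floor.

Apply Proposition 4 to increasing finite sets whose union is dense in $D_B$. The interpolants are non-negative, lie in a single class $\mathcal F_N(K\ell)$, and share a value and a gradient at one point. By (2) and $R(\infty)=\infty$, their gradients and Hessians are uniformly bounded on compact sets. A subsequence therefore converges locally in $C^1$. Its limit is non-negative, satisfies (1) for $K\ell$, and agrees with $f$ to first order on $D_B$. ∎

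## 6 Conclusion

We have determined when $\rho$-order Lipschitz continuity can be certified from pairs of observations. For $\rho<1$, pairs suffice up to a constant factor. From $\rho=1$ onward, many observations can jointly force a critical point that no fixed number of them reveals. For general functions, one additional variable removes this obstruction, so the two-point tests still justify dimension-free convergence guarantees. For convex functions, the obstruction remains in every larger space.

Two questions are left open. We do not know whether the factor in Proposition 4, which our proof does not make explicit, can be chosen independently of $p$. We have also not identified the regions on which the multi-dimensional network with biases in [4] admits an extension like that of Proposition 9.
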